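\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fS}{\mathfrak S}
\newcommand{\ep}{\varepsilon}

\title{Markowitz's problem with two interest rates:\\
a short proof of smoothness and of the trading regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-variance portfolio selection with one stock and constant
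coefficients, when the stock's return rate exceeds the borrowing rate and the
latter exceeds the saving rate. We give a short proof of the results of Guan,
Shi and Xu that the value function is $C^{3,2}$ and that, as wealth increases,
the optimal investor first borrows, then holds only the stock, and then saves.
The dual problem is written as a Bellman equation over a shadow interest rate
and solved by a contraction. Concavity and the order of the regions follow from
the weak maximum principle, and the only parabolic estimate we quote is the
linear Schauder estimate. The smoothness extends to the maturity date, except
for the second time derivative at two points; we show that this exception
cannot be removed. The proof also shows that the optimal proportion in the
stock is nonincreasing in positive wealth.

\bigskip\noindent
{\bf Keywords.} Mean-variance portfolio selection; interest rate spread;
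dual Bellman equation; maximum principle; free boundary

\bigskip\noindent
{\bf Mathematics Subject Classification.} 35K55; 35R35; 91G10; 93E20.
\end{abstract}

\section{Introduction}

Mean-variance portfolio selection goes back to Markowitz \cite{Ma}. In
continuous time with a single interest rate, the wealth equation is linear, and
Zhou and Li \cite{ZL} solved the problem by linear-quadratic control. Ji
\cite{Ji} and Ji and Shi \cite{JS} treated certain nonlinear wealth equations.

If borrowing costs more than saving earns, the drift of wealth is only
piecewise linear. For utility maximization in such a market, Fleming and
Zariphopoulou \cite{FZ} found three trading regions, and Cvitani\'c and
Karatzas \cite{CK} developed a duality with auxiliary markets that have one
interest rate each. Fu, Lari-Lavassani and Li \cite{FLL} considered the
mean-variance problem.

The closest work is that of Guan, Shi and Xu \cite{GSX}. They constructed a
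$C^{3,2}$ solution of the Hamilton--Jacobi--Bellman (HJB) equation, identified
it with the value function, and showed that the three regions are connected and
ordered. Theirs is the only earlier proof we know. It differentiates the dual
equation and arrives at an equation whose coefficients depend on a quotient
$w/w_z$. The denominator is regularized, the domain is truncated, and the
Leray--Schauder theorem is applied. Removing the two approximations takes five
comparison arguments, three of them after a further differentiation, and
H\"older estimates for equations with measurable coefficients. The regions are
then analyzed through an auxiliary boundary value problem.

In this paper we solve the dual equation before differentiating it, and we keep
it in the form of a maximum of linear operators. In the logarithmic variable it
is then globally Lipschitz and uniformly parabolic, whether or not the unknown
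is concave, so nothing has to be regularized or truncated. The proof has three
parts.
\begin{enumerate}
\item One energy inequality gives a solution by Banach's fixed point theorem.
Applied to translates, it shows that the solution is classical.
\item Comparing the solution at two points and their midpoint gives strong
concavity. The maximizer is therefore unique, and the linear Schauder estimate
supplies the higher derivatives.
\item A one-dimensional diffusion equation cannot create a valley in a graph.
Hence relative risk aversion is monotone in positive wealth, which gives all
three regions at once.
\end{enumerate}

We obtain Theorem 3.1, Proposition 3.2 and Theorems 3.4 and 5.1 of \cite{GSX},
with one necessary correction: the second time derivative of the value function
is not continuous at the two points where the free boundaries reach maturity.
We also prove the monotonicity of the optimal proportion, which was observed
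numerically in \cite[Section 3.2]{GSX}. We do not treat the supplementary
Proposition 5.11 of \cite{GSX}, on differentiability of the boundaries under
extra conditions on the parameters.

The tools are classical. The shadow rate and the verification by duality follow
\cite{CK}. The Legendre transform, the logarithmic variable, the barrier
exponents $\theta_i$ and the functions whose signs define the regions appear in
\cite{GSX}; see also Bian, Miao and Zheng \cite{BMZ} for smooth value functions
built from the dual side. The contraction is the method of Cordes and Campanato
\cite{Ca}, and Smears and S\"uli \cite{SS} developed the corresponding $L^2$
theory of parabolic HJB equations. The nonlinear regularity theories of
Kruzhkov \cite{Kz} and Krylov \cite{Kr} cover far more general equations, but
we do not use them. The midpoint argument is a form of Korevaar's concavity
maximum principle \cite{Ko}, and the valley argument is a simple case of
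Sturm's principle (see Matano \cite{Mt}). With a single interest rate, the
preservation of monotone relative risk aversion is due to Borell \cite{Bo}; see
also Xia \cite{Xi}.

Sections \ref{sec:model} and \ref{sec:main} state the problem and the results.
Section \ref{sec:dual} introduces the dual equation and Section \ref{sec:solve}
studies its solution. Section \ref{sec:back} returns to the portfolio problem,
and Section \ref{sec:end} concludes. The contraction argument is given in the
Appendix.

\section{Model Formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion with its augmented filtration. The
stock has return rate $\mu$ and volatility $\sigma$. Money is saved at rate
$r_1$ and borrowed at rate $r_2$. The investor has a horizon $T$ and a target
$d$. Throughout the paper these are constants with
\begin{equation}\label{ass}
\mu>r_2>r_1,\qquad \sigma>0,\qquad T>0,\qquad d>0.
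\end{equation}
The three rates may have either sign.

A portfolio $\pi$, the amount held in the stock, is admissible on $[t,T]$ if it
is progressively measurable and $\E\int_t^T\pi_\tau^2\,\dd\tau<\infty$. The
corresponding wealth solves
\begin{equation}\label{wealth}
\dd X_\tau=b(X_\tau,\pi_\tau)\,\dd\tau+\sigma\pi_\tau\,\dd W_\tau,\qquad X_t=x,
\end{equation}
where $b(x,\pi)=r_1(x-\pi)^+-r_2(\pi-x)^++\mu\pi$. As $b$ is Lipschitz, the
solution is unique and $\E\sup_\tau X_\tau^2<\infty$. Put
\[
\bar x(t)=de^{-r_1(T-t)},\qquad Q^T=\{(x,t): x<\bar x(t),\ 0\le t<T\}.
\]
The problem is to find
\begin{equation}\label{value}
\inf_{\pi\ \rm admissible}\E\big[(X_T-d)^2\big],\qquad (x,t)\in Q^T.
\end{equation}
Minimizing the variance for a prescribed mean reduces to \eqref{value} by a
Lagrange multiplier; see \cite[Remark 2.1]{GSX}.

\section{Main Results}\label{sec:main}

With $H(x,p,P)=\inf_{\pi\in\R}\{\frac12\sigma^2\pi^2P+b(x,\pi)p\}$, the HJB
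equation of \eqref{value} is
\begin{equation}\label{hjb}
\begin{cases}
V_t+H(x,V_x,V_{xx})=0&\text{in }Q^T,\\
V(\bar x(t),t)=0,&0\le t<T,\\
V(x,T)=(x-d)^2,&x<d.
\end{cases}
\end{equation}
Let $D=\overline{Q^T}\setminus\{x=\bar x(t)\}$, a set which includes the time
$t=T$, and let
\[
a_i=\frac{\mu-r_i}{\sigma^2},\qquad
x_i=\frac{a_i\,d}{1+a_i}=\frac{\mu-r_i}{\sigma^2+\mu-r_i}\,d,\qquad i=1,2.
\]
Thus $0<a_2<a_1$ and $0<x_2<x_1<d$. We write $V\in C^{3,2}$ if $V$, $V_x$,
$V_{xx}$, $V_{xxx}$, $V_t$ and $V_{tt}$ are continuous.

\begin{theorem}[Smooth solution of the HJB equation]\label{th:V}
Assume \eqref{ass}. Then \eqref{hjb} has a solution $V\in C(\overline{Q^T})$
such that:
\begin{enumerate}
\item[\rm(i)] $V_x,V_{xx},V_{xxx},V_t,V_{xt}$ are continuous on $D$, and
$V_{tt},V_{xxt}$ are continuous on $D\setminus\{(x_1,T),(x_2,T)\}$;
\item[\rm(ii)] $V_x<0<V_{xx}$ on $D$, and for every $t\in[0,T]$,
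\[
\lim_{x\uparrow\bar x(t)}V_x=0,\qquad \lim_{x\to-\infty}V_x=-\infty.
\]
\end{enumerate}
No solution of \eqref{hjb} is $C^{3,2}$ on a neighborhood in $D$ of $(x_1,T)$
or of $(x_2,T)$.
\end{theorem}

The proof is in Section \ref{sec:pfV}.

\begin{remark}
Theorem 3.1 of \cite{GSX} states $V\in C^{3,2}(D)$. The second time derivative
is obtained there (Lemma 6.3) from an interior estimate, which does not reach
$t=T$. Theorem \ref{th:V} shows that, for this derivative, exactly two points
have to be excluded. The rest of their statement is unchanged.
\end{remark}

\subsection{Optimal Portfolio}

Let $R=-V_x/V_{xx}>0$ be the risk tolerance and $\rho=x/R$ the relative risk
aversion. The borrowing, all-in-stock and saving regions are the following
subsets of $Q^T$:
\[
\fB=\{\rho<a_2\},\qquad \fN=\{a_2\le\rho\le a_1\},\qquad \fS=\{\rho>a_1\}.
\]

\begin{proposition}[Trading regions]\label{pr:reg}
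Assume \eqref{ass}. For each $t\in[0,T]$, the function $\rho(\cdot,t)$ is
nondecreasing on $[0,\bar x(t))$. The boundaries
\[
B(t)=\min\{x:\rho(x,t)\ge a_2\},\qquad L(t)=\max\{x:\rho(x,t)\le a_1\}
\]
satisfy $0<B(t)<L(t)<\bar x(t)$, and in $Q^T$
\[
\fB=\{x<B(t)\},\qquad \fN=\{B(t)\le x\le L(t)\},\qquad \fS=\{x>L(t)\}.
\]
The regions are connected, $B(T-)=B(T)=x_2$, and $L(T-)=L(T)=x_1$.
\end{proposition}

The proof is in Section \ref{sec:pfreg}.

\begin{theorem}[Verification]\label{th:ver}
Assume \eqref{ass}. The infimum in \eqref{value} equals $V(x,t)$. There is a
unique optimal portfolio, and it has the feedback form
\[
\hat\pi(x,t)=
\begin{cases}
a_2R(x,t)&\text{in }\fB,\\
x&\text{in }\fN,\\
a_1R(x,t)&\text{in }\fS.
\end{cases}
\]
Moreover $\hat\pi>0$, and $\hat\pi(x,t)/x$ is nonincreasing in
$x\in(0,\bar x(t))$.
\end{theorem}

The proof is in Section \ref{sec:pfver}.

\section{Related Dual Equation}\label{sec:dual}

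For $a\in\cA:=[a_2,a_1]$, define the shadow rate $r(a)=\mu-\sigma^2a$. It
ranges over $[r_1,r_2]$, with $r(a_i)=r_i$. Therefore
\begin{equation}\label{bmin}
b(x,\pi)=\min_{a\in\cA}\{r(a)(x-\pi)+\mu\pi\}
=\min_{a\in\cA}\{r(a)x+\sigma^2a\pi\}.
\end{equation}
Write $[\xi]_\cA$ for the point of $\cA$ nearest to $\xi\in\R$.

\begin{lemma}\label{lem:H}
Let $p<0<P$, and put $R=-p/P$, $A=[x/R]_\cA$ and $\hat\pi=AR$. Then
$b(x,\hat\pi)=r(A)x+\sigma^2A\hat\pi$, and
\begin{equation}\label{Hmax}
H(x,p,P)=\max_{a\in\cA}\Big\{r(a)xp-\frac{\sigma^2a^2p^2}{2P}\Big\},
\end{equation}
with $A$ as the only maximizer.
\end{lemma}

\begin{proof}
If $\hat\pi<x$ then $A=a_1$, and if $\hat\pi>x$ then $A=a_2$. So $A$ attains
the minimum in \eqref{bmin} for $\pi=\hat\pi$. Hence
$G(\pi,a)=\frac12\sigma^2\pi^2P+(r(a)x+\sigma^2a\pi)p$ satisfies
$G(\hat\pi,a)\le G(\hat\pi,A)\le G(\pi,A)$ for all $\pi$ and $a$. Thus
$H=\min_\pi\max_aG=\max_a\min_\pi G$, which is \eqref{Hmax}. The expression in
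braces is a strictly concave quadratic in $a$ with vertex $x/R$.
\end{proof}

For the terminal data, \eqref{Hmax} gives, for $x<d$,
\begin{equation}\label{kink}
\begin{split}
H(x,2(x-d),2)={}&\sigma^2x^2-2\mu x(d-x)\\
&-\sigma^2(1+a_1)^2\big((x-x_1)^+\big)^2-\sigma^2(1+a_2)^2\big((x_2-x)^+\big)^2.
\end{split}
\end{equation}
This function is smooth except at $x_1$ and $x_2$, where its second derivative
jumps.

Let $s=T-t$. The Legendre substitution $x=v_y$, $p=-y$, $P=-1/v_{yy}$ turns the
expression in braces in \eqref{Hmax} into
\[
\cL^av:=\tfrac12\sigma^2a^2y^2v_{yy}-r(a)yv_y.
\]
We therefore take as our starting point the problem
\begin{equation}\label{dual}
v_s=\max_{a\in\cA}\cL^av\quad\text{in }E:=(0,\infty)\times[0,T],\qquad
v(y,0)=dy-\tfrac14y^2.
\end{equation}
For $f(z,s)=v(e^z,s)$ it reads
\begin{equation}\label{logdual}
f_s=F(f_{zz},f_z),\qquad f(z,0)=f_0(z):=de^z-\tfrac14e^{2z},
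\end{equation}
where $F(\xi,\eta)=\max_{a\in\cA}\{\frac12\sigma^2a^2(\xi-\eta)-r(a)\eta\}$.

\section{Solvability of the Dual Equation \eqref{dual}}\label{sec:solve}

Put $\kappa=2\mu+\sigma^2$, $\theta(a)=\sigma^2a^2-2r(a)$ and
$\theta_i=\theta(a_i)$. For $a\in\cA$,
\begin{equation}\label{powers}
\cL^ay=-r(a)y,\qquad \cL^ay^2=\theta(a)y^2,\qquad
\theta_2\le\theta(a)\le\theta_1.
\end{equation}

\begin{theorem}\label{th:v}
Assume \eqref{ass}. Problem \eqref{dual} has a solution $v\in C^{2,1}(E)$ with
\begin{align}
-\tfrac12e^{\theta_1s}&\le v_{yy}\le-\tfrac12e^{-\kappa s},\label{b2}\\
de^{-r_1s}y-\tfrac14e^{\theta_1s}y^2&\le v\le
de^{-r_1s}y-\tfrac14e^{\theta_2s}y^2,\label{b0}\\
de^{-r_1s}-\tfrac12e^{\theta_1s}y&\le v_y\le
de^{-r_1s}-\tfrac12e^{-\kappa s}y.\label{b1}
\end{align}
The function $v_y$ is $C^{2,1}$ on $E$, and $v_s$ is $C^{2,1}$ on $E$ minus the
two points $(2(d-x_i),0)$. Both $v$ and $yv_y$ solve the linear equation
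\begin{equation}\label{lin}
g_s=\cL^Ag,\qquad\text{where}\quad A=[q]_\cA,\quad q=-\frac{v_y}{yv_{yy}}.
\end{equation}
\end{theorem}

We use three lemmas. The first is proved in the Appendix.

\begin{lemma}\label{lem:ex}
Problem \eqref{logdual} has a solution on $\R\times[0,\infty)$ such that
$f,f_z,f_{zz},f_s$ belong to $C^{1/2,1/4}$ on bounded sets, and
$|f|+|f_z|\le Ce^{3|z|}$ on each bounded time interval.
\end{lemma}

The second is the weak maximum principle, which we need for $n=1$ and $n=2$.
For $c\in\cA^n$, let
\[
\cL^c=\tfrac12\sigma^2\sum_{i,j=1}^nc_ic_jy_iy_j\partial_{y_i}\partial_{y_j}
-\sum_{i=1}^nr(c_i)y_i\partial_{y_i}.
\]

\begin{lemma}\label{lem:mp}
Let $\phi\in C^{2,1}((0,\infty)^n\times[0,T])$ satisfy $\phi(\cdot,0)\le0$ and
$\phi\le C\sum_i(y_i^3+y_i^{-3})$. Suppose that at each point
$\phi_s\le\cL^c\phi$ for some $c\in\cA^n$, which may depend on the point. Then
$\phi\le0$.
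\end{lemma}

\begin{proof}
For large $M$, the function $\psi=e^{Ms}\sum_i(y_i^4+y_i^{-4})$ satisfies
$\psi_s>\cL^c\psi$ for all $c$. If $\phi-\ep\psi$ is positive somewhere for
some $\ep>0$, it attains its maximum at a point with $s>0$. There
$(\partial_s-\cL^c)(\phi-\ep\psi)\ge0$ for all $c$, contrary to the hypothesis.
\end{proof}

The third is the standard local Schauder estimate for linear equations; see
\cite[Chapter IV, Sections 5 and 10]{LSU}.

\begin{lemma}\label{lem:sch}
Let $I'\Subset I$ be bounded open intervals and $0<\delta<T$. Let
$\alpha,\beta\in C^{1/2,1/4}(\bar I\times[0,T])$ with $\alpha\ge\lambda>0$.
Suppose that $u\in C(\bar I\times[0,T])\cap C^{2,1}(I\times(0,T])$ solves
$u_s=\alpha u_{zz}+\beta u_z$. Then
\[
\|u\|_{C^{2+1/2,1+1/4}(I'\times[\delta,T])}\le C\sup|u|.
\]
If $u(\cdot,0)\in C^{2+1/2}(\bar I)$, this holds with $\delta=0$ after adding
$C\|u(\cdot,0)\|_{C^{2+1/2}(\bar I)}$ on the right. The constant depends only
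on $I,I',\delta,T,\lambda$ and the norms of $\alpha,\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:v}]
Let $v(y,s)=f(\ln y,s)$, with $f$ from Lemma \ref{lem:ex}. That lemma gives the
growth condition in each use of Lemma \ref{lem:mp} below.

\smallskip\noindent\emph{Step 1: strong concavity.}
With $\bar y=(y_1+y_2)/2$, consider
\[
\phi=\tfrac12v(y_1,s)+\tfrac12v(y_2,s)-v(\bar y,s)
+\tfrac1{16}e^{-\kappa s}(y_1-y_2)^2,
\]
which vanishes at $s=0$. At a given point, let $c_i$ be a maximizer in
\eqref{dual} at $(y_i,s)$. Then $\partial_s-\cL^c$ annihilates the first two
terms there. Put $\bar c=(c_1y_1+c_2y_2)/(y_1+y_2)\in\cA$. Since $r$ is affine,
\[
(\partial_s-\cL^c)\big[v(\bar y,s)\big]=(v_s-\cL^{\bar c}v)(\bar y,s)\ge0.
\]
For the last term, put $\delta=y_1-y_2$ and $\zeta=c_1y_1-c_2y_2$. Then
\[
\cL^c\delta^2=\sigma^2\zeta^2+2\sigma^2\zeta\delta-2\mu\delta^2
=\sigma^2(\zeta+\delta)^2-\kappa\delta^2\ge-\kappa\delta^2.
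\]
So $\phi_s\le\cL^c\phi$, and Lemma \ref{lem:mp} gives $\phi\le0$. Take
$y_{1,2}=y\pm h$, divide by $h^2$ and let $h\to0$ to get the upper bound in
\eqref{b2}. In particular, the maximizer in \eqref{dual} is unique and equals
$A$.

\smallskip\noindent\emph{Step 2: the other bounds.}
For every $k>0$ and $a\in\cA$ we have $(\partial_s-\cL^a)[v(ky,s)]\ge0$. By
\eqref{powers}, for $0<h<1$ the function
\[
\phi=2v(y,s)-v((1+h)y,s)-v((1-h)y,s)-\tfrac12h^2e^{\theta_1s}y^2
\]
therefore satisfies $\phi_s\le\cL^A\phi$. It vanishes at $s=0$, so $\phi\le0$.
Dividing by $h^2$ and letting $h\to0$ completes \eqref{b2}.

Next let $U_i=de^{-r_1s}y-\frac14e^{\theta_is}y^2$. By \eqref{powers}, Lemma
\ref{lem:mp} applies to $U_1-v$ with $c=a_1$ and to $v-U_2$ with $c=A$. This
gives \eqref{b0}. By concavity and \eqref{b0}, $v_y(0+,s)=de^{-r_1s}$, so
integrating \eqref{b2} gives \eqref{b1}. Since $T$ is arbitrary, all these
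bounds hold for every $s\ge0$.

\smallskip\noindent\emph{Step 3: higher derivatives.}
By Step 1, $(f_{zz},f_z)$ takes values in the half-plane $\{\xi<\eta\}$. There
the maximizer $[\eta/(\eta-\xi)]_\cA$ in the definition of $F$ is unique and
locally Lipschitz. Hence $F$ is $C^1$ there, and $\nabla F$, which consists of
the coefficients of the maximizing linear form, is locally Lipschitz.

Let $u$ be a difference quotient of $f$ in $z$ or in $s$, with step
$h\in(0,1)$. It solves $u_s=\alpha u_{zz}+\beta u_z$, where $(\alpha,\beta)$ is
the mean of $\nabla F$ on the segment joining the two values of $(f_{zz},f_z)$.
We have $\alpha\ge\frac12\sigma^2a_2^2$. On bounded sets of $(z,s)$ these
segments stay in a compact subset of the half-plane. So, by Lemma \ref{lem:ex},
$u$, $\alpha$ and $\beta$ are bounded in $C^{1/2,1/4}$ on such sets, uniformly
in $h$.

Apply Lemma \ref{lem:sch} and let $h\to0$. Then $f_z$ and $f_s$ are locally
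$C^{2+1/2,1+1/4}$ for $s>0$, and they solve the equation with
$(\alpha,\beta)=\nabla F(f_{zz},f_z)$. In the variable $y$ this equation is
\eqref{lin}, and $f_z=yv_y$. Both functions are continuous up to $s=0$, so the
second part of Lemma \ref{lem:sch} extends their regularity to $s=0$ wherever
their initial values are smooth. For $f_z$ this is everywhere. The initial
value of $f_s$ is \eqref{kink} with $x=d-y/2$, which is smooth unless
$y=2(d-x_i)$.
\end{proof}

\begin{remark}
Theorem 5.1 of \cite{GSX} follows. Put $w(z,s)=-v_y(e^z,s)$, which is locally
$C^{2+1/2,1+1/4}$ on $\R\times[0,T]$. Equation \eqref{lin} for $yv_y$ becomes
their equation
\[
w_s=\tfrac12\sigma^2A^2(w_{zz}+w_z)-r(A)(w_z+w),\qquad A=[-w/w_z]_\cA.
\]
Lemma \ref{lem:mp}, applied to $yv_y-de^{-r_1s}y+\frac12e^{\theta_2s}y^2$ with
$c=A$, together with \eqref{b1} and \eqref{b2}, gives
\[
\tfrac12e^{\theta_2s+z}\le w+de^{-r_1s}\le\tfrac12e^{\theta_1s+z},\qquad
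\tfrac12e^{-\kappa s+z}\le w_z\le\tfrac12e^{\theta_1s+z}.
\]
These bounds imply theirs.
\end{remark}

\subsection{Free Boundaries of \eqref{dual}}

The free boundaries are the places where $q$ crosses $a_1$ and $a_2$. We treat
all positive levels together.

\begin{lemma}\label{lem:mono}
For each $s\in[0,T]$, the positive part $q^+(\cdot,s)$ is nonincreasing.
\end{lemma}

\begin{proof}
Otherwise $q(y',s_1)<m<q(y'',s_1)$ for some $m>0$, $y'<y''$ and $s_1$. The
function $g=(1-m)v+myv_y$ solves \eqref{lin}, and
\[
g_y=v_y+myv_{yy}=-yv_{yy}\,(q-m).
\]
So $g_y(y',s_1)<0<g_y(y'',s_1)$. By \eqref{b2} and \eqref{b1}, there is an
interval $I=[\ep,1/\ep]$ containing $y'$ and $y''$ such that
$g_y(\ep,s)>0>g_y(1/\ep,s)$ for all $s\in[0,T]$. The depth of the deepest
valley of $g(\cdot,s)$ in $I$,
\[
\Delta(s)=\max_{y_1\le y_2\le y_3\text{ in }I}
\big[\min\{g(y_1,s),g(y_3,s)\}-g(y_2,s)\big],
\]
is continuous in $s$, and $\Delta(s_1)>0$. Also $\Delta(0)=0$, because
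$g(y,0)=dy-\frac{1+m}4y^2$ is concave. Hence, for a small $\eta>0$, the
function $\Delta(s)-\eta s$ has a positive maximum on $[0,T]$ at some $s_0>0$.

Take a maximizing triple at $s_0$. We may assume that $y_1$ and $y_3$ maximize
$g(\cdot,s_0)$ on $[\ep,y_2]$ and $[y_2,1/\ep]$ respectively. They differ from
$y_2$ because $\Delta(s_0)>0$, and from the endpoints of $I$ because of the
signs of $g_y$ there. So they are interior local maxima. The point $y_2$
minimizes $g(\cdot,s_0)$ on $[y_1,y_3]$. Equation \eqref{lin} now gives
$g_s\le0$ at $y_1$ and $y_3$, and $g_s\ge0$ at $y_2$. Using the same triple at
time $s_0-h$, we get $\Delta(s_0-h)\ge\Delta(s_0)-o(h)$. But the choice of
$s_0$ requires $\Delta(s_0-h)\le\Delta(s_0)-\eta h$, a contradiction.
\end{proof}

\section{Solutions to the HJB Equation \eqref{hjb} and Problem \eqref{value}}
\label{sec:back}

\subsection{Proof of Theorem \ref{th:V}}\label{sec:pfV}

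For $(x,t)\in\overline{Q^T}$ and $s=T-t$, define
$V(x,t)=\sup_{y>0}\{v(y,s)-xy\}$. By \eqref{b0},
\[
e^{-\theta_1s}(\bar x(t)-x)^2\le V(x,t)\le e^{-\theta_2s}(\bar x(t)-x)^2.
\]
This gives the boundary and terminal conditions, and continuity at
$x=\bar x(t)$.

By \eqref{b2} and \eqref{b1}, $v_y(\cdot,s)$ is a decreasing bijection from
$(0,\infty)$ onto $(-\infty,\bar x(t))$. Its inverse $J(\cdot,t)$ is the
maximizer in the definition of $V$, and $J\in C^1(D)$ by the implicit function
theorem. Differentiating $V=v(J,s)-xJ$ gives
\begin{equation}\label{leg}
V_x=-J,\qquad V_{xx}=-\frac1{v_{yy}(J,s)},\qquad V_t=-v_s(J,s).
\end{equation}
Statements (i) and (ii) now follow from Theorem \ref{th:v}, as $J(x,T)=2(d-x)$.
By \eqref{Hmax}, $H(x,V_x,V_{xx})=\max_a\cL^av(J,s)=-V_t$. So $V$ solves
\eqref{hjb}.

For the last assertion, suppose that a solution $U$ is $C^{3,2}$ near
$(x_i,T)$. By the terminal condition, $U_x<0<U_{xx}$ near that point. On
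$\{p<0<P\}$ the maximizer in \eqref{Hmax} is unique, so $H$ is $C^1$ with
$H_P>0$. The equation $U_t=-H(x,U_x,U_{xx})$ shows that $U_{tx}$ is continuous.
Hence $U_t$ and $U_x$ are $C^1$, and so is $U_{xx}$, by the implicit function
theorem. It follows that $(U(\cdot,T)-U(\cdot,T-h))/h$ converges in $C^2$ near
$x_i$ as $h\downarrow0$. Its limit is $-H(x,2(x-d),2)$, which by \eqref{kink}
is not $C^2$ there. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{pr:reg}}\label{sec:pfreg}

By \eqref{leg}, $R=-Jv_{yy}(J,s)$ and $\rho=q(J,s)$. The function $\rho$ is
continuous on $D$ and has the sign of $x$. Since $J$ decreases in $x$, Lemma
\ref{lem:mono} shows that $\rho(\cdot,t)$ is nondecreasing on $[0,\bar x(t))$.
By \eqref{b2} and \eqref{b1}, $R\le C(\bar x(t)-x)$, so $\rho\to\infty$ as
$x\uparrow\bar x(t)$, uniformly in $t$. This proves that $B$ and $L$ are well
defined, that $0<B<L<\bar x$, and that the regions are as stated.

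The time sections of $\fB$ are intervals containing $0$, and those of $\fS$ are
intervals containing $\bar x(t)-\ep$ for a fixed small $\ep$. For $T'<T$, the
set $\fN\cap\{t\le T'\}$ is compact and its sections are nonempty intervals.
Hence all three regions are connected.

Finally, $\rho(x,T)=x/(d-x)$ is strictly increasing and equals $a_i$ at $x_i$.
For small $\ep>0$, continuity gives $\rho(x_i-\ep,t)<a_i<\rho(x_i+\ep,t)$ for
all $t\le T$ near $T$. The terminal values and limits follow.\qed

\subsection{Proof of Theorem \ref{th:ver}}\label{sec:pfver}

Fix $(x,t)\in Q^T$ and let $y=J(x,t)$. By Theorem \ref{th:v}, $A$ is bounded
and locally Lipschitz in $y$, uniformly in $s\in[0,T]$. So the equation
\[
\dd Y_\tau=-Y_\tau\big(r(A_\tau)\,\dd\tau+\sigma A_\tau\,\dd W_\tau\big),\qquad
A_\tau=A(Y_\tau,T-\tau),\qquad Y_t=y,
\]
has a positive strong solution, and $\sup_\tau Y_\tau$ has all moments. Below,
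$v$ and its derivatives are evaluated at $(Y_\tau,T-\tau)$. By It\^o's formula
and \eqref{lin}, $v$ and $Yv_y$ are local martingales. Both are bounded in
absolute value by $C(1+Y^2)$, so they are martingales.

For any admissible $\pi$,
\begin{equation}\label{prod}
\dd(XY)=Y\big(b(X,\pi)-r(A)X-\sigma^2A\pi\big)\dd\tau+\sigma Y(\pi-AX)\,\dd W.
\end{equation}
The drift is nonpositive by \eqref{bmin}, and $\sup_\tau|X_\tau Y_\tau|$ is
integrable. Thus $XY$ is a supermartingale. Taking expectations in the identity
\[
(X_T-d)^2=v(Y_T,0)-X_TY_T+\big(X_T-d+\tfrac12Y_T\big)^2
\]
gives
\begin{equation}\label{weak}
\E(X_T-d)^2\ge v(y,T-t)-xy=V(x,t).
\end{equation}
Equality holds if and only if $XY$ is a martingale and $X_T=d-\frac12Y_T$.
Since $Yv_y$ is the martingale with terminal value $Y_T(d-\frac12Y_T)$, this
means exactly that $X=X^*:=v_y$.

It remains to see that $X^*$ is a wealth process. We have $X^*_t=x$ and
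$Y_\tau=J(X^*_\tau,\tau)$. By It\^o's formula, $X^*$ is an It\^o process with
diffusion coefficient $\sigma\pi^*$, where
\[
\pi^*_\tau=-A_\tau Y_\tau v_{yy}=A_\tau R(X^*_\tau,\tau)=\hat\pi(X^*_\tau,\tau).
\]
By \eqref{b2}, $0<\pi^*\le CY$, so $\pi^*$ is admissible. As $X^*Y$ has no
drift, the product rule shows that the drift of $X^*$ is
$r(A)X^*+\sigma^2A\pi^*$. By Lemma \ref{lem:H}, this equals $b(X^*,\pi^*)$. So
$(X^*,\pi^*)$ solves \eqref{wealth} and gives equality in \eqref{weak}. A
wealth process determines its portfolio up to null sets, so the optimal
portfolio is unique.

Finally, $\hat\pi=[\rho]_\cA R>0$. For $x>0$ we have
$\hat\pi/x=\min\{\max\{1,a_2/\rho\},a_1/\rho\}$, which is nonincreasing in $x$
by Proposition \ref{pr:reg}.\qed

\section{Concluding Remarks}\label{sec:end}

The proof is short because existence does not depend on concavity. Once a
classical solution of \eqref{dual} is available, the bounds and the shape of
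the regions come from inspecting maximum points. The market enters mainly
through two facts. The shadow rate $r(a)$ is affine, which gives concavity, and
$a_2>0$, which gives uniform parabolicity. The second fact uses $\mu>r_2$. If
$r_1\le\mu\le r_2$, the dual equation can degenerate, and our argument does not
apply.

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:ex}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}

Let $\mathcal H^k$ be the Sobolev space of order $k$ on $\R$ for the measure
$e^{-6|z|}\dd z$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
inner product and norm of $\mathcal H^0$, and add a subscript $1$ for those of
$\mathcal H^1$. Translations are bounded operators on these spaces. We have
$f_0\in\mathcal H^3$. Since $F$ is Lipschitz and $F(0,0)=0$, also
$F(f_0'',f_0')\in\mathcal H^1$. Fix $S>0$ and let
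\[
\cW=L^2(0,S;\mathcal H^2)\cap H^1(0,S;\mathcal H^0)\subset C([0,S];\mathcal H^1).
\]

By rescaling time we may divide $F$ by $\frac12\sigma^2a_1^2$. Then $F$ is a
maximum of linear forms in which the coefficient of $\xi$ lies in
$[1-\gamma,1]$, where $\gamma=1-a_2^2/a_1^2\in(0,1)$. Put
$N[f]=F(f_{zz},f_z)-f_{zz}$. For $u=f-\tilde f$ we have
$|N[f]-N[\tilde f]|\le\gamma|u_{zz}|+C|u_z|$. By convexity of the square, there
is $K>0$ such that
\begin{equation}\label{near}
\|N[f]-N[\tilde f]\|^2\le\gamma\big(\|u_{zz}\|^2+K\|u\|_1^2\big).
\end{equation}

\smallskip\noindent\emph{Step 1: the energy inequality.}
For $u\in\cW$ and $g\in\mathcal H^1$, and almost every $s$,
\begin{equation}\label{energy}
\frac{\dd}{\dd s}\|u\|_1^2+\|u_{zz}\|^2
\le\|u_s-u_{zz}-g\|^2+37\|u\|_1^2+2\|g\|_1\|u\|_1.
\end{equation}
To see this, let $m=u+6\,\mathrm{sgn}(z)u_z$, so that $\|m\|^2\le37\|u\|_1^2$.
Integration by parts gives $\langle u,g\rangle_1=\langle m-u_{zz},g\rangle$. It
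also gives $\frac{\dd}{\dd s}\|u\|_1^2=2\langle m-u_{zz},u_s\rangle$, first for
smooth $u$ and then by density. With $k=u_s-g$, we obtain
\[
\frac{\dd}{\dd s}\|u\|_1^2-2\langle u,g\rangle_1
=2\langle m,k\rangle-2\langle u_{zz},k\rangle
\le\|m\|^2+\|k-u_{zz}\|^2-\|u_{zz}\|^2,
\]
which implies \eqref{energy}.

\smallskip\noindent\emph{Step 2: the contraction.}
If $u(\cdot,0)=0$, then \eqref{energy} with $g=0$ yields
\begin{equation}\label{norm}
\int_0^Se^{-(K+37)s}\big(\|u_{zz}\|^2+K\|u\|_1^2\big)\dd s
\le\int_0^Se^{-(K+37)s}\|u_s-u_{zz}\|^2\,\dd s.
\end{equation}
The left side is the square of an equivalent norm on $L^2(0,S;\mathcal H^2)$.
For each $k\in L^2(0,S;\mathcal H^0)$, the heat equation $u_s-u_{zz}=k$ with
$u(\cdot,0)=0$ has a unique solution in $\cW$. Indeed, the heat kernel gives
one for smooth compactly supported $k$, and \eqref{norm} allows passage to the
limit.

Map $\varphi\in L^2(0,S;\mathcal H^2)$ to the solution with
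$k=f_0''+N[f_0+\varphi]$. By \eqref{near} and \eqref{norm}, this map is a
contraction with ratio $\sqrt\gamma$. If $u$ is its fixed point, then
$f=f_0+u\in\cW$ solves \eqref{logdual} almost everywhere. The fixed point is
unique for every $S$, so $f$ is defined for all $s\ge0$.

\smallskip\noindent\emph{Step 3: translates.}
Suppose that $\tilde f\in\cW$ solves $\tilde f_s=F(\tilde f_{zz},\tilde f_z)-g$
with $g\in\mathcal H^1$. Then $u=f-\tilde f$ satisfies
$u_s-u_{zz}-g=N[f]-N[\tilde f]$. By \eqref{near} and \eqref{energy},
\begin{equation}\label{stab}
\frac{\dd}{\dd s}\|u\|_1^2+(1-\gamma)\|u_{zz}\|^2
\le C\|u\|_1^2+2\|g\|_1\|u\|_1.
\end{equation}
Let $0<h<1$. First take $\tilde f=f_0$ and $g=F(f_0'',f_0')$. Gronwall's
inequality gives $\|f(\cdot,h)-f_0\|_1\le Ch$. Clearly also
$\|f_0(\cdot+h)-f_0\|_1\le Ch$.

Next take $\tilde f=f(z,s+h)$ or $\tilde f=f(z+h,s)$, with $g=0$. We have just
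seen that $\|u(\cdot,0)\|_1\le Ch$. Moreover
$\|u_s\|\le C(\|u_{zz}\|+\|u\|_1)$, because $F$ is Lipschitz. By \eqref{stab},
the difference quotients $\psi=(\tilde f-f)/h$ therefore satisfy
\begin{equation}\label{dq}
\sup_{s\le S}\|\psi\|_1^2+\int_0^S\|\psi_s\|^2\,\dd s\le C,
\end{equation}
with $C$ independent of $h$. So does $\psi=f$, since $f\in\cW$.

\smallskip\noindent\emph{Step 4: H\"older continuity.}
For $\varphi\in\mathcal H^1$, integrating the derivative of
$e^{-6|z|}\varphi^2$ gives
\begin{equation}\label{sob}
e^{-6|z|}\varphi(z)^2\le8\|\varphi\|\,\|\varphi\|_1.
\end{equation}
Hence \eqref{dq} implies $|\psi|\le Ce^{3|z|}$. By the Cauchy--Schwarz
inequality, it also implies a local H\"older bound in $z$ with exponent
$\frac12$, and $\|\psi(\cdot,s)-\psi(\cdot,s')\|\le C|s-s'|^{1/2}$. Applying
\eqref{sob} to this difference gives
$|\psi(z,s)-\psi(z,s')|\le Ce^{3|z|}|s-s'|^{1/4}$.

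Let $h\to0$. By the Arzel\`a--Ascoli theorem, $f$, $f_z$ and $f_s$ are locally
$C^{1/2,1/4}$ on $\R\times[0,S]$ and bounded by $Ce^{3|z|}$. Finally, $F$ is
Lipschitz and increases in $\xi$ with slope at least $1-\gamma$. The equation
$f_s=F(f_{zz},f_z)$ thus expresses $f_{zz}$ as a Lipschitz function of
$(f_s,f_z)$. So $f_{zz}$ is locally $C^{1/2,1/4}$ too, and $f$ is a classical
solution.\qed

\end{document}
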